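# The Limit of Stochastic Acceleration in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much minibatching can speed up regularized least squares for a given forward operator. Let $A$ have $n$ rows and singular values $\sigma_1\ge\sigma_2\ge\cdots$, and put $\Gamma=n\sigma_1/\max_k k\sigma_k$. We count the rows of $A$ that a method applies, in the worst case over the data and over $\mu$-strongly convex regularizers. Suppose that at least a quarter of the eigenvalues of $A^TA$ are at most $\mu$, and that $\sqrt\mu\le\sigma_1/(2\Gamma)$. We prove that, at high accuracy, the best speedup over full gradient methods lies between $c\Gamma/\log^3(2\Gamma)$ and $C\Gamma$. This holds among proximal methods that combine iterates linearly, with coefficients and sampling chosen independently of the data and the regularizer. The lower bound on the cost applies to the given matrix itself, and its proof is a determinant argument. It extends to adaptive algorithms when the operator is replicated over many channels and hidden by rotations. For operators with orthonormal rows and at least twice as many columns, it gives the exact optimal linear rate, and minibatching gains nothing. The upper bound comes from a multilevel stochastic method that uses the same order of proximal steps as FISTA.

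## 1. Introduction

Many imaging tasks lead to the problem

$$
x^\star=\arg\min_{x\in\mathbb R^d}\{F(x):=f(x)+g(x)\},\qquad f(x)=\tfrac12\|Ax-b\|^2. \tag{1.1}
$$

The forward operator $A\in\mathbb R^{n\times d}$ is fixed by the instrument. The data $b$ and the convex regularizer $g$ change from one reconstruction to the next. Deterministic methods such as FISTA [5] apply all of $A$ in every iteration. Stochastic methods such as Katyusha [3] and SPDHG [6] apply only a minibatch of its rows.

Tang, Egiazarian, Golbabaee and Davies [15] observed that minibatching helps greatly in tomography and hardly at all in their deblurring experiments. To predict this, they introduced the *stochastic acceleration* (SA) factor of a partition $\bar S=(S_1,\dots,S_K)$ of the rows,

$$
\Upsilon(A,\bar S)=\frac{\|A\|^2}{\max_l\|A_{S_l}\|^2}.
$$

They bounded it in terms of the spectrum of $A^TA$, and concluded that stochastic methods pay off precisely when this spectrum decays quickly. The survey [9] discusses the same question.

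The evidence in [15] that $\Upsilon$ limits the speedup has two parts. One is a comparison of the convergence guarantees of two particular algorithms. The other is the finite-sum lower bound of Woodworth and Srebro [16]. That bound, like those in [4, 13], constructs its own hard objective from given Lipschitz constants. Neither part excludes a much faster method for the operator that one actually has. Morwani et al. [14] give lower bounds for arbitrary spectra, but these concern the heavy ball method with Gaussian covariates.

On the algorithmic side, accelerated variance reduction reads about $n+\sqrt n\,\|A\|_F/\sqrt\mu$ rows per digit of accuracy when $g$ is $\mu$-strongly convex [3]. For unregularized regression, Agarwal et al. [1] improve on this by leverage score sampling. Dereziński and Sidford [8] use recursive sketched preconditioning to obtain running times governed by generalized means of the singular values. These two results do not cover a general $g$ accessed through its proximal operator.

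What is the largest speedup that a stochastic method can achieve for a given $A$? Does the SA factor determine it?

### 1.1. Highlights of this work

#### 1.1.1. The optimal speedup for a given operator

Define

$$
\rho(A)=\max_k k\sigma_k,\qquad \Gamma(A)=\frac{n\sigma_1}{\rho(A)}\in[1,n]. \tag{1.2}
$$

Our main result, Theorem 6.1, concerns the *linear methods* of Definition 3.1. These allow any prescribed sampling, momentum and variance reduction, with unlimited memory and proximal steps. It assumes that a quarter of the eigenvalues of $A^TA$ are at most $\mu$, that $\sqrt\mu\le\sigma_1/(2\Gamma)$, and that the required accuracy is high.

> *Plot $\sigma_k/\sigma_1$ against $k/n$. Up to a constant and a factor $\log^3(2\Gamma)$, the best speedup in worst-case cost is the reciprocal $\Gamma$ of the area of the largest rectangle under the plot.*

The logarithm involves only the speedup itself. It disappears for power-law spectra with exponent other than one.

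#### 1.1.2. A lower bound that keeps the operator fixed

The central step is Theorem 4.2. We keep $A$ fixed and rotate a subspace constraint. The error of a linear method is then a $k\times k$ matrix function of the angle. Each entry can gain one degree per row that is read. However, the whole *determinant* also gains only one degree per row. Hence reading $k$ rows is worth no more than one Chebyshev iteration. Theorem 4.4 transfers this bound to adaptive algorithms, for a multichannel version of $A$.

We build on the polynomial approach of Arjevani and Shamir [4] to methods with prescribed coefficients. The use of a determinant is in the spirit of Kahan's bound for over-relaxation [11]. The transfer to adaptive algorithms uses rotational invariance, as in [7, 16].

#### 1.1.3. A method that reaches the limit

Algorithm 1 uses small minibatches on short time scales and large ones on long time scales. It draws on nested variance reduction [17], gradient sliding [12], ridge leverage scores [2], and the chains of regularized approximations in [8]. For a partition into equal minibatches sampled uniformly, the relevant quantity is

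$$
\Upsilon_{1/2}(A,\bar S)=\frac{\sigma_1}{\max_l\big\|[(AA^T)^{1/2}]_{S_l,S_l}\big\|}. \tag{1.3}
$$

> *When $\sqrt\mu\le\sigma_1/\Upsilon_{1/2}$, the method improves on the guarantee of FISTA by the SA factor of $(AA^T)^{1/4}$, up to a constant and the cube of its logarithm.*

### 1.2. Outline

Section 2 shows why the SA factor cannot determine the speedup. Section 3 fixes the model. Section 4 contains the lower bounds and Section 5 the algorithm. Section 6 combines them and treats examples, and Section 7 concludes. The proofs are in the appendices.

## 2. A motivating example

Put $\Upsilon_*=n\sigma_1^2/\|A\|_F^2$. When the rows have equal norms, this is the largest SA factor of any partition. The guarantee of Katyusha improves on that of FISTA by a factor of order $\sqrt{\Upsilon_*}$.

Take two operators with $n=Br$ rows of equal norm and $d\ge2n$ columns. Both have $r$ singular values equal to one. The other $n-r$ singular values are zero for the first operator and $B^{-1/2}$ for the second.

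In both cases $B/2\le\Upsilon_*\le B$, so the SA factor does not separate them. However, $\Gamma=B$ for the first and $\Gamma=\sqrt B$ for the second. For small $\mu$, we will show that no linear method improves on the order of Katyusha's guarantee for the second operator. For the first, that guarantee can be improved by nearly a further factor $\sqrt B$.

These are the extreme cases, since every $A$ satisfies

$$
\sqrt{\Upsilon_*}\le\Gamma\le2\Upsilon_*. \tag{2.1}
$$

The left inequality follows from $k^2\sigma_k^2\le n\|A\|_F^2$. The right one follows from $\|A\|_F^2\le\int_0^\infty\min\{\sigma_1,\rho/s\}^2\,ds=2\sigma_1\rho$.

## 3. Notations and definitions

Throughout, $A\ne0$ and $H=A^TA$. The eigenvalues of $H$ are $\sigma_1^2\ge\dots\ge\sigma_d^2\ge0$. The rows of $A$ are $a_i^T$, and $A_S$ consists of the rows indexed by $S\subseteq[n]$. We write $\|x\|_B^2=x^TBx$, and $\iota_{\mathcal K}$ is the indicator function of $\mathcal K$. Regularizers are proper, closed and convex, and

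$$
\operatorname{prox}_{\eta g}(y)=\arg\min_x\{g(x)+\|x-y\|^2/(2\eta)\}.
$$

The parameter $\mu$ is positive. The letters $c,C$ without subscripts denote positive absolute constants, and logarithms are natural.

**Definition 3.1 (Linear methods).** A linear method stores images, which are vectors in $\mathbb R^d$, and scalars. Initially the stored scalars are the entries of $b$. The method runs a finite list of instructions of the following kinds and outputs a stored image $\hat x$.

1. *Combine.* Store a linear combination of stored images plus any linear function of the stored scalars.
2. *Regularize.* Store $\operatorname{prox}_{\eta g}(x)$ for a stored image $x$ and some $\eta>0$.
3. *Read.* Store the entries of $A_Sx$ for a stored image $x$ and some $S\subseteq[n]$.

The list, including its coefficients, may be random. Its law may depend on $A$, $\mu$ and the target accuracy, but not on $b$ or $g$. A read costs $|S|$, and the other instructions are free. A *full gradient* method is one in which every read has $S=[n]$.

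With prescribed parameters, this class contains proximal SGD, SAGA, SVRG, Katyusha, SPDHG, FISTA, ordered subsets with momentum, and proximal block Kaczmarz methods. Backprojections and filters in the data domain are free, even if they use the singular value decomposition of $A$.

Other linear maps of an image are not free. A fixed preconditioner $P$, with the proximal step taken in the metric of $P$, is handled by replacing $A$ with $AP^{-1/2}$.

**Definition 3.2 (Complexity).** A method has *accuracy* $\varepsilon$ if

$$
\mathbb E\|\hat x-x^\star\|^2\le\varepsilon\|x^\star\|^2
$$

for all $b$ and all $\mu$-strongly convex $g$. Let $\mathcal T_{\rm stoc}(\varepsilon)$ be the infimum of the expected cost over linear methods with accuracy $\varepsilon$. Let $\mathcal T_{\rm full}(\varepsilon)$ be the same infimum over full gradient methods.

## 4. Limitations for a given operator

### 4.1. Linear methods

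**Definition 4.1 (Test pair).** A test pair of size $k$ is a matrix $W=[W_+,W_-]$, with $W_\pm\in\mathbb R^{d\times k}$, such that

$$
W^TW=I_{2k},\qquad W^THW=\begin{pmatrix}\alpha I_k&0\\0&\beta I_k\end{pmatrix},\qquad\alpha>\beta\ge0.
$$

We associate with it the numbers

$$
\kappa=\frac{\alpha+\mu}{\beta+\mu},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

The *charge* of a read on $S$ is $\operatorname{rank}(A_SW)$, which is at most its cost.

**Theorem 4.2 (Lower bound for a given operator).** *Let $W$ be a test pair of size $k$ for $A$. For every linear method with expected total charge at most $R$, there are data $b$ and a subspace $\mathcal K$ such that, for $g=\iota_{\mathcal K}+\frac\mu2\|\cdot\|^2$, we have $x^\star\ne0$ and*

$$
\mathbb E\|\hat x-x^\star\|^2\ \ge\ q^{2(R/k+1)}\,\|x^\star\|^2 . \tag{4.1}
$$

The proof is in Appendix A. The bound holds for any number of iterations, with no assumption on the dimension beyond the existence of $W$. Test pairs can be built from singular vectors, which gives the following corollary (Appendix B).

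**Corollary 4.3.** *Let $\mathcal V$ be an $H$-invariant subspace of dimension at least four, and let $s_1\ge s_2\ge\cdots$ be the singular values of $A$ on $\mathcal V$. Suppose that at least a quarter of the $s_i^2$ are at most $\mu$, and that $s_k^2\ge4\mu$. Then every linear method with accuracy $\varepsilon\le e^{-8}$ satisfies*

$$
\mathbb E\sum_{\text{reads }S}\min\{\dim(A_S\mathcal V),\,2k\}\ \ge\ \frac{k\,s_k}{100\sqrt\mu}\,\log\frac1\varepsilon .
$$

### 4.2. Adaptive algorithms

Line searches, adaptive sampling and parameters tuned to $g$ fall outside Definition 3.1. For such algorithms, no bound like (4.1) can hold for a known matrix, because an algorithm with unlimited computation can solve (1.1) directly. We therefore replicate $A$ over $N$ channels and hide its orientation:

$$
\mathbf A=(A\otimes O)\,U,\qquad O\in\mathrm O(N),\quad U\in\mathrm O(dN).
$$

Since $\mathbf A\mathbf A^T=AA^T\otimes I_N$, the SA factors and $\Gamma$ are unchanged when row $i$ is taken across all channels.

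A *black-box algorithm* knows $A$, $b$ and $g$ completely, and may perform any measurable randomized computation. It accesses $\mathbf A$ through two kinds of calls:

- a forward call $(S,x)\mapsto(A_S\otimes O)Ux$, with charge $\operatorname{rank}(A_SW)$;
- a backward call $(i,y)\mapsto U^T(a_i\otimes O^Ty)$, with no charge.

**Theorem 4.4 (Lower bound for adaptive algorithms).** *Let $W$ be a test pair of size $k$ for $A$, and let $R,M$ be positive integers. There are a number $N$, a fixed $\mu$-strongly convex $g$, and a distribution of $(O,U,b)$ with the following properties. The norm $\|x^\star\|$ is a positive constant. Every black-box algorithm that makes at most $M$ calls, of total charge at most $R$, satisfies*

$$
\mathbb E\|\hat x-x^\star\|^2\ \ge\ \tfrac15\,q^{2(R/k+1)}\,\|x^\star\|^2 .
$$

The proof is in Appendix C. The number of channels depends on $M$ and $R$, but the bound does not depend on $M$. In this model, adaptivity and full knowledge of the regularizer improve (4.1) by at most a factor of five.

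## 5. A multilevel stochastic gradient method

Fix a partition into $K$ minibatches of equal size, and put $H_l=A_{S_l}^TA_{S_l}$. By rescaling $F$, we may describe the method for $\sigma_1=1$.

For each level $j\ge0$, let $B_j=H+4^{-j}I$ and choose scores $\tau_{jl}$ with

$$
\|A_{S_l}B_j^{-1}A_{S_l}^T\|\le\tau_{jl}\le1.
$$

The scores depend only on $A$ and the partition. They are computed once, and we do not count that work. Define

$$
\tau_j=\frac1K\sum_l\tau_{jl},\qquad u_j=(2^{-j}\tau_j)^{1/3},\qquad \Sigma=\sum_{j\ge0}u_j,\qquad\Xi=\Sigma^{-3}.
$$

An epoch has $T=2^P$ steps, where $P\ge1$. For $0\le j<P$, set

$$
\varphi_j=\frac{u_j}{\Sigma}+2^{(j-P)/2},\qquad c_j=1+\sum_{i=j+1}^{P-1}\varphi_i,\qquad m_j=\Big\lceil\frac{900K\tau_j}{\varphi_j^2}\Big\rceil .
$$

Let $\psi_0=\varphi_0+7$, and let $\psi_j=\varphi_j$ for $j\ge1$.

A *level-$j$ estimator* $\hat H$ is the average of $m_j$ independent copies of $H_l/\pi_{jl}$. Here $l$ is drawn with probability $\pi_{jl}=\tau_{jl}/(K\tau_j)$.

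At level $j$, split $\{1,\dots,T\}$ into consecutive intervals of length $2^j$. For $j<P$, these form sibling pairs $(I,I')$, in which $I$ comes first and $I\cup I'$ is an interval of level $j+1$. Write $I_j(t)$ for the level-$j$ interval containing $t$, and $I^-$ for the interval of the same level that precedes $I$.

Given iterates $x_0,x_1,\dots$, put

$$
v_t=x_t-x_0,\qquad v_I=\sum_{t\in I}v_t,\qquad\bar x_I=x_0+v_I/|I| .
$$

If $I$ is the first interval of its level, set $v_{I^-}=0$ and $\bar x_{I^-}=x_0$.

**Algorithm 1 (One epoch, from $x_0\in\operatorname{dom}g$).** Compute $\nabla f(x_0)$. For $t=1,\dots,T$:

1. Draw a new level-$0$ estimator $\hat H_t$, and form
$$
p_t=6\hat H_tv_{t-1}+\sum_{j<P}\ \sum_{\substack{(I,I')\text{ of level }j\\ t\in I'}}c_j\,\hat H_Iv_I .
$$
2. Take one proximal step:
$$
x_t=\arg\min_x\Big\{T\big(g(x)+\langle\nabla f(x_0),x\rangle\big)+\langle p_t,x\rangle+\sum_{j<P}\frac{\psi_j}{2^{j+1}}\|x-\bar x_{I_j(t)^-}\|^2\Big\}.
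$$
3. If $t$ completes the first interval $I$ of a sibling pair, draw a new estimator $\hat H_I$ of that level and store $\hat H_Iv_I$.

Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.

This is a linear method that needs to keep $O(P)$ images, and each read comes with one backprojection. The intervals $I$ in Step 1 partition $\{1,\dots,t-1\}$, so $p_t$ acts as a momentum term. The slow decrease of $c_j$ supplies damping on every time scale, which absorbs the sampling error on that scale.

**Theorem 5.1 (Convergence of Algorithm 1).** *Let $g$ be convex, and suppose that $F(x)-F(x^\star)\ge\frac\mu2\|x-x^\star\|^2$ for all $x$, where $\mu\le\sigma_1^2$. Let $T$ be the least power of two with $T\ge\max\{2,\sigma_1/\sqrt\mu\}$. Then one epoch reads at most $n+2700\,nT/\Xi$ rows and satisfies*

$$
\mathbb EF(\bar x)-F(x^\star)\le\big(1-\tfrac1{444}\big)\big(F(x_0)-F(x^\star)\big).
$$

*Consequently, for $\varepsilon\le1/2$, repeated epochs achieve $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon\|x^\star\|^2$ with*

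$$
O\Big(n\Big(1+\frac{\sigma_1}{\Xi\sqrt\mu}\Big)\log\frac{\sigma_1^2}{\mu\varepsilon}\Big)\ \text{ rows and }\ O\Big(\frac{\sigma_1}{\sqrt\mu}\log\frac{\sigma_1^2}{\mu\varepsilon}\Big)\ \text{ proximal steps.}
$$

The proof is in Appendix D. The growth assumption holds when $g$ is $\mu$-strongly convex. It also holds for the noiseless problem of [15], with a convex constraint and restricted strong convexity.

The following estimates of $\Xi$ are proved in Appendix E.

**Corollary 5.2.**

*(a) For every partition into equal minibatches, uniform sampling achieves $\Xi\ge c\,\Upsilon_{1/2}/\log^3(2\Upsilon_{1/2})$. Moreover, $\sqrt\Upsilon\le\Upsilon_{1/2}\le\Upsilon$.*

*(b) For the partition into single rows, the exact scores achieve $\Xi\ge c\,\Gamma/\log^3(2\Gamma)$.*

## 6. The optimal speedup, with examples

**Theorem 6.1 (Optimal speedup).** *Let $d\ge4$. Suppose that at least $d/4$ eigenvalues of $A^TA$ are at most $\mu$, and that $\sqrt\mu\le\sigma_1/(2\Gamma)$. Then, for $0<\varepsilon\le\min\{e^{-8},\mu/\sigma_1^2\}$,*

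$$
\frac{\rho(A)}{100\sqrt\mu}\log\frac1\varepsilon\ \le\ \mathcal T_{\rm stoc}(\varepsilon)\ \le\ C\log^3(2\Gamma)\,\frac{\rho(A)}{\sqrt\mu}\log\frac1\varepsilon,
$$

*and*

$$
\frac{c\,\Gamma}{\log^3(2\Gamma)}\ \le\ \frac{\mathcal T_{\rm full}(\varepsilon)}{\mathcal T_{\rm stoc}(\varepsilon)}\ \le\ C\,\Gamma .
$$

The proof is in Appendix E. The first hypothesis says that the problem is ill-posed at the scale of the regularization. It is automatic when $n\le3d/4$. The second excludes the regime in which a speedup of $\Gamma$ would leave fewer than about one pass per digit.

Together with (2.1), the theorem confirms the qualitative criterion of [15] in this regime. For rows of equal norm, a large speedup is possible if and only if the best SA factor is large. The size of the speedup, however, is given by $\Gamma$.

### 6.1. Power-law spectra

**Proposition 6.2.** *Assume the hypotheses of Theorem 6.1. Suppose also that $n\le d$ and*

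$$
\sigma_i\asymp\sigma_1\min\{1,(r/i)^p\}\qquad(i\le n),
$$

*where $1\le r\le n$, $p>0$ and $p\ne1$. Then*

$$
\mathcal T_{\rm full}(\varepsilon)/\mathcal T_{\rm stoc}(\varepsilon)\asymp\Gamma\asymp(n/r)^{\min\{p,1\}}.
$$

*The constants depend only on $p$ and on the constants in the assumption.*

The proof is in Appendix E. With $B=n/r$, the comparison is as follows.

| Exponent | SA factor $\Upsilon_*$ | Guarantee of [3] | Optimal speedup |
|---|---|---|---|
| $p<1/2$ | $B^{2p}$ | $B^{p}$ | $B^{p}$ |
| $1/2<p<1$ | $B$ | $B^{1/2}$ | $B^{p}$ |
| $p>1$ | $B$ | $B^{1/2}$ | $B$ |

The usual idealizations of planar tomography and out-of-focus blur have $p=1/4$ and $p=3/4$, respectively. Under the stated hypotheses, the existing guarantee is optimal for the first profile and polynomially suboptimal for the second.

### 6.2. Inpainting and subsampled orthogonal transforms

For a flat spectrum, even the constant in the exponent of Theorem 4.2 is sharp.

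**Proposition 6.3.** *Let $AA^T=I_n$ and $d\ge2n$. Put $\kappa=1+1/\mu$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. No linear method with expected cost $Jn$ has accuracy smaller than $q^{2J+2}$. The Peaceman–Rachford method has accuracy $\kappa q^{2J}$ after $J$ full passes.*

The proof is in Appendix F. For these operators, a deterministic method already has the optimal linear rate per row.

### 6.3. Two partitions for deblurring

Let $A$ be a periodic convolution. The experiments in [15] found no gain from consecutive minibatches and some gain from interleaved ones. Our bounds distinguish these two cases.

*Consecutive strips.* Let the minibatches be $K$ translated strips. Consider the images that are supported in the first strip and whose blurred versions are also supported there. Let $\alpha$ and $\beta$ be the extreme eigenvalues of the compression of $H$ to this space, and suppose that $\alpha>\beta$.

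The two eigenvectors and their translates form a test pair of size $K$. Each minibatch has charge at most two. By Theorem 4.2, a linear method that reads these minibatches for $J$ passes has worst-case relative squared error at least $q^{4J+2}$. This is the same bound that the theorem gives for full gradient methods, using a single strip. It depends on $K$ only through $\alpha$ and $\beta$, which are close to the extreme eigenvalues of $H$ when the strips are much wider than the kernel.

*Interleaved sampling.* Let the minibatches be the cosets of a sublattice of index $K\ge4$. The Fourier modes fall into alias classes of size $K$, and the modes in one class are proportional on each coset. The denominator of (1.3) is the largest mean modulus of the transfer function over a class.

Let $\mathcal V$ be the real span of a maximizing class and its conjugate. Then $\dim(A_{S_l}\mathcal V)\le2$ and $K\le\dim\mathcal V\le2K$. Put $\lambda=1+\log(2K)$. The singular values on $\mathcal V$ satisfy

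$$
\max_kks_k\ge\frac1\lambda\sum_is_i=\frac{\sigma_1\dim\mathcal V}{\lambda\Upsilon_{1/2}}.
$$

Suppose that a quarter of these singular values are at most $\sqrt\mu$, and that $\sqrt\mu\le\sigma_1/(2\lambda\Upsilon_{1/2})$. By Corollary 4.3, accuracy $\varepsilon\le e^{-8}$ then requires at least

$$
\frac{\sigma_1}{200\,\lambda\,\Upsilon_{1/2}\sqrt\mu}\log\frac1\varepsilon
$$

passes in expectation. Under these conditions, Corollary 5.2(a) is sharp for this partition up to logarithms of $K$.

## 7. Conclusion

In the ill-posed regime of Theorem 6.1, the singular values of the operator determine the best stochastic speedup among linear methods, up to a constant and the cube of its logarithm. The SA factor locates this speedup only between its square root and itself.

Several questions remain. Our lower bounds are worst-case statements over convex regularizers, and a particular prior such as total variation may be easier. For a general prescribed partition, or an operator with few small singular values, our upper and lower bounds need not meet. We do not know whether the logarithms in Theorem 6.1 are necessary. Finally, we count row operations and not running time. The constants in Algorithm 1 are not optimized, and we have not tested it numerically.

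## Appendix A. The proof of Theorem 4.2

**The instances.** For $\theta\in(0,\pi)$ and $w\in\mathbb R^k$, put

$$
V=W_+\sin\theta+W_-\cos\theta,\qquad Q=VV^T,\qquad g_\theta=\iota_{\operatorname{range}V}+\tfrac\mu2\|\cdot\|^2,\qquad b=AW_+w.
$$

Then $V^TV=I$ and $\operatorname{prox}_{\eta g_\theta}=Q/(1+\eta\mu)$. Write $\zeta=e^{2\mathrm i\theta}$. The entries of $Q$ are linear combinations of $\zeta^{-1}$, $1$ and $\zeta$. We have $V^T(H+\mu I)V=hI$, where

$$
h=(\alpha+\mu)\sin^2\theta+(\beta+\mu)\cos^2\theta=\frac{\alpha+\beta+2\mu}{2}-\frac{\alpha-\beta}{4}\,(\zeta+\zeta^{-1}).
$$

Since $V^TA^Tb=\alpha\sin\theta\,w$, the solution is

$$
x^\star=\frac{\alpha\sin\theta}{h}\,Vw. \tag{A.1}
$$

Also $q+q^{-1}=2(\kappa+1)/(\kappa-1)$, so $h$ vanishes at $\zeta=q$.

**The form of the iterates.** First fix a deterministic list of instructions with total charge $R$. We construct scalars $y_1,\dots,y_R$ in order, maintaining the following property. Let $s$ consist of $w$ and the $y_t$ constructed so far. Then every stored scalar is a linear function of $s$, and every stored image has the form

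$$
C_0s+QC_1s.
$$

The linear functions and the matrices $C_0,C_1$ do not depend on $\theta$ or $w$.

The property holds initially and is preserved by combining. It is preserved by regularizing because $Q^2=Q$.

For a read, use $Q=WW^TQ$, and factor $A_SW=Z_1Z_2$ so that $Z_2$ has $\operatorname{rank}(A_SW)$ rows. Then

$$
A_S(C_0s+QC_1s)=A_SC_0s+Z_1\big(Z_2W^TQC_1s\big).
$$

Appending the entries of $Z_2W^TQC_1s$ to $y$ preserves the property.

Each new entry depends only on $w$ and on earlier entries. Hence

$$
y=L(\zeta)y+L_0(\zeta)w, \tag{A.2}
$$

where $L$ is a strictly lower triangular $R\times R$ matrix. The entries of $L$ and $L_0$ lie in $\operatorname{span}\{\zeta^{-1},1,\zeta\}$.

**The error matrix.** Write the output as $\hat x=C_0s+QC_1s$. Define matrices $Y_1$ and $Y_2$, acting on $w$ and $y$ respectively, by

$$
[Y_1,\ Y_2]=\frac h\alpha\,(W_+^T+\cot\theta\,W_-^T)(C_0+C_1),\qquad\cot\theta=\mathrm i\,\frac{\zeta+1}{\zeta-1}.
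$$

By (A.1), (A.2) and $V^TQ=V^T$,

$$
V^T(x^\star-\hat x)=\frac{\alpha\sin\theta}{h}\,G(\zeta)w,\qquad G=I-Y_1-Y_2(I-L)^{-1}L_0. \tag{A.3}
$$

This formula extends $G$ to a rational function of $\zeta$. Since $h(q)=0$, we have $G(q)=I$.

**The determinant.** Because $\det(I-L)=1$, the Schur complement formula gives

$$
\det G=\det\begin{pmatrix}I-L&L_0\\Y_2&I-Y_1\end{pmatrix}.
$$

Multiply the first $R$ rows by $\zeta$ and the last $k$ rows by $\zeta(1-\zeta)$. All entries become polynomials. Therefore

$$
\Pi(\zeta)=\zeta^{R+k}(1-\zeta)^k\det G(\zeta)
$$

is a polynomial, and $\Pi(q)=q^{R+k}(1-q)^k$.

Let $\nu$ be the probability measure on the unit circle with density $(1-q^2)/|1-q\zeta|^2$ relative to the uniform measure. The Poisson–Jensen formula gives

$$
\int\log|\Pi|\,d\nu\ge\log|\Pi(q)|,\qquad\int\log|1-\zeta|\,d\nu=\log(1-q).
$$

Thus $\int\log|\det G|\,d\nu\ge(R+k)\log q$. The arithmetic–geometric mean inequality for singular values gives $\|G\|_F^2/k\ge|\det G|^{2/k}$. Hence

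$$
\int\log\frac{\|G\|_F^2}{k}\,d\nu\ \ge\ 2\Big(\frac Rk+1\Big)\log q. \tag{A.4}
$$

**Averaging.** Draw $\zeta$ from $\nu$, and independently draw $w$ uniformly from the unit sphere. By (A.1), (A.3), (A.4) and Jensen's inequality,

$$
\mathbb E\,\frac{\|\hat x-x^\star\|^2}{\|x^\star\|^2}\ge\int\frac{\|G\|_F^2}{k}\,d\nu\ge q^{2(R/k+1)}.
$$

A random list of instructions is independent of $(\theta,w)$, and the right side is convex and decreasing in $R$. The same inequality therefore holds when the expected charge is at most $R$. Some pair $(\theta,w)$ attains at least the average, which proves (4.1). ∎

## Appendix B. The proof of Corollary 4.3

Let $D=\dim\mathcal V$ and $k'=\min\{k,\lfloor D/4\rfloor\}$. Then $k'\ge k/7$. Put $\alpha=s_{k'}^2$ and $\beta=s_{D+1-k'}^2$, so that $\alpha\ge s_k^2\ge4\mu$ and $\beta\le\mu$.

Let $z_1,\dots,z_D$ be orthonormal eigenvectors of $H$ in $\mathcal V$, in the order of the $s_i$. For $i\le k'$ we have $s_i^2\ge\alpha\ge s_{k'+i}^2$. The plane spanned by $z_i$ and $z_{k'+i}$ therefore contains a unit vector with Rayleigh quotient $\alpha$. Likewise, the plane spanned by $z_{D+1-i}$ and $z_{D+1-k'-i}$ contains a unit vector with quotient $\beta$.

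These $2k'$ planes are mutually orthogonal and invariant under $H$. The chosen vectors thus form a test pair of size $k'$. A read has charge at most $\min\{\dim(A_S\mathcal V),2k\}$, and

$$
\kappa-1=\frac{\alpha-\beta}{\beta+\mu}\ge\frac{3s_k^2}{8\mu}>1.
$$

We also have $\log(1/q)=2\operatorname{arsinh}\big((\kappa-1)^{-1/2}\big)\le2/\sqrt{\kappa-1}$. By Theorem 4.2, the expected charge $R$ satisfies

$$
\frac R{k'}+1\ge\frac14\sqrt{\kappa-1}\,\log\frac1\varepsilon.
$$

The right side is at least two, so $R\ge\frac{k'}8\sqrt{\kappa-1}\log\frac1\varepsilon$. The claim follows because $\sqrt{3/8}/56>1/100$. ∎

## Appendix C. The proof of Theorem 4.4

**Step 1: one instance that is hard for every list.** On the unit circle, put $\chi(\zeta)=|1-\zeta|^2/|1-q\zeta|^2$. The identity $|1-q\zeta|^2=(1-q)^2+q|1-\zeta|^2$ gives $\chi\le4/(1+q)^2$. The Poisson formula gives $\int\log\chi\,d\nu=-2\log(1+q)$.

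By (A.4) and Jensen's inequality, every deterministic list of charge at most $R$ satisfies

$$
\int\chi\,\frac{\|G\|_F^2}{k}\,d\nu\ \ge\ \frac{q^{2(R/k+1)}}{(1+q)^2}\ \ge\ \frac14\,q^{2(R/k+1)}\int\chi\,d\nu. \tag{C.1}
$$

The entries of $(1-\zeta)G$ are Laurent polynomials with exponents between $-R-2$ and $R+2$. Hence $\chi$ and all the functions $\chi\|G\|_F^2$ lie in a single finite-dimensional space of continuous functions.

The mean of a bounded random vector lies in the convex hull of its values. There are therefore finitely many angles $\theta_l\in(0,\pi)$ and weights $\omega_l>0$ that reproduce integration against $\nu$ on this space.

Create one channel for each pair $(l,i)$ with $i\in[k]$, and let $N_0$ be the number of channels. In channel $(l,i)$, use the instance of Appendix A with

$$
\theta=\theta_l,\qquad w=\frac{h}{\alpha\sin\theta_l}\sqrt{\frac{\omega_l\chi}{k}}\;e_i,
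$$

where $h$ and $\chi$ are evaluated at $\theta_l$.

Let $b^0$, $Q^0$ and $X^\star$ denote the combined data, projector and solution. Then $\|X^\star\|^2=\int\chi\,d\nu>0$. If one list of charge at most $R$ is run in all channels, (A.3) and (C.1) show that its combined output $\hat X$ satisfies

$$
\|\hat X-X^\star\|^2\ge\tfrac14\,q^{2(R/k+1)}\|X^\star\|^2. \tag{C.2}
$$

**Step 2: hiding the instance.** Set $m=(M+1)(d+1)N_0$ and $N'=5m$. Take the channel space $\mathbb R^N=\mathbb R^{N_0}\otimes\mathbb R^{N'}$. Put

$$
\mathbf Q=Q^0\otimes I_{N'},\qquad g=\iota_{\operatorname{range}\mathbf Q}+\tfrac\mu2\|\cdot\|^2 .
$$

Let $O$, $U_1$ and $U_2$ be independent Haar orthogonal maps of $\mathbb R^N$, $\operatorname{range}\mathbf Q$ and $\ker\mathbf Q$, respectively. Let $U=U_1\oplus U_2$ and $b=(I_n\otimes O)(b^0\otimes e_1)$. Since $g(Ux)=g(x)$, the solution satisfies $Ux^\star=X^\star\otimes e_1$.

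**Step 3: sampling the rotations on demand.** Given its action on some adaptively chosen vectors, a Haar orthogonal map is a Haar isometry between the orthogonal complements of those vectors and of their images. We may therefore generate $O$, $U_1$ and $U_2$ as they are used.

Call the outputs of $U_1,U_2,O^T$ and the inputs of $U_1^T,U_2^T,O$ the *hidden* vectors. The first hidden vectors are the $n$ rows of $b^0\otimes e_1$, to which $O$ is applied to produce $b$.

When $U_1$, $U_2$ or $O^T$ is applied to a vector, the new part of the result is a multiple of a uniform unit vector orthogonal to the earlier hidden vectors of that map. We generate this unit vector by projecting and normalizing a new standard Gaussian vector. The result is thus a linear combination of earlier hidden vectors and that Gaussian. For $U_1$ and $U_2$, we use the independent parts $\mathbf Q\xi$ and $(I-\mathbf Q)\xi$ of one Gaussian $\xi$. Applications in the opposite direction introduce no randomness on the hidden side.

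Count the evaluation of $U\hat x$ as one more application. It then suffices to draw in advance $M+1$ Gaussians in $\mathbb R^{dN_0}\otimes\mathbb R^{N'}$ and $M$ Gaussians in $\mathbb R^{N_0}\otimes\mathbb R^{N'}$.

For every outcome, $U\hat x$ is obtained from these Gaussians and the rows of $b^0\otimes e_1$ by the following operations:

- linear combinations;
- the projector $\mathbf Q$;
- the maps $y\mapsto a_i\otimes y$;
- the maps $A_S\otimes I_N$, with total charge at most $R$.

**Step 4: removing the Gaussians.** Together, the Gaussians consist of at most $m$ independent standard Gaussian vectors in the last factor $\mathbb R^{N'}$. Let $Z$ be the span of these vectors. Let $\gamma$ be the norm of the projection of $e_1$ onto $Z^\perp$, and let $\hat e$ be the unit vector along that projection. By rotational invariance, $\mathbb E\gamma^2\ge1-m/N'=4/5$.

Contract the last tensor factor with $\hat e$. This does not increase norms, and it commutes with the four operations above. It sends every Gaussian to zero, $b^0\otimes e_1$ to $\gamma b^0$, and $X^\star\otimes e_1$ to $\gamma X^\star$.

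It therefore sends $U\hat x$ to $\gamma\hat X$, where $\hat X$ is the output of one list of charge at most $R$ run in all $N_0$ channels. The list depends on the outcome, but (C.2) holds for every list. Hence

$$
\|\hat x-x^\star\|^2\ge\gamma^2\|\hat X-X^\star\|^2\ge\tfrac14\gamma^2q^{2(R/k+1)}\|x^\star\|^2 .
$$

Taking expectations completes the proof. ∎

## Appendix D. The proof of Theorem 5.1

We normalize $\sigma_1=1$. Sums over $j$ run over $0\le j<P$. The parameters satisfy

$$
\sum_j\varphi_j\le4,\qquad1\le c_j\le5,\qquad\sum_j\psi_j\le11,\qquad\sum_j\frac{2^j}{\varphi_j}\le\frac{T}{\sqrt2-1}\le\frac52T .
$$

A level-$j$ estimator is unbiased, and for every fixed $v$,

$$
\mathbb E\|(\hat H-H)v\|^2_{B_j^{-1}}\le\frac1{m_j}\sum_l\frac{\tau_{jl}\|A_{S_l}v\|^2}{\pi_{jl}}\le\frac{K\tau_j}{m_j}\|Av\|^2\le\frac{\varphi_j^2}{900}\|Av\|^2. \tag{D.1}
$$

Fix a deterministic $z\in\operatorname{dom}g$ and put $u=z-x_0$. Summing over all intervals of level $j$, define

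$$
E_j=\sum_I\|Av_I\|^2\quad(j\le P),\qquad D_j=4^{-j}\sum_I\|v_I-v_{I^-}\|^2\quad(j<P).
$$

In particular, $E_P=T^2\|A(\bar x-x_0)\|^2$.

**Step 1: the proximal steps.** Let $\ell(x)=g(x)+\langle\nabla f(x_0),x\rangle$. Strong convexity of the subproblem gives

$$
T(\ell(x_t)-\ell(z))+\langle p_t,v_t-u\rangle\le\sum_j\frac{\psi_j}{2^{j+1}}\Big(\|z-\bar x_{I_j(t)^-}\|^2-\|z-x_t\|^2-\|x_t-\bar x_{I_j(t)^-}\|^2\Big).
$$

Sum the level-$j$ term over $t\in I$. By convexity, the result is at most

$$
\frac{\psi_j}2\big(\|z-\bar x_{I^-}\|^2-\|z-\bar x_I\|^2-\|\bar x_I-\bar x_{I^-}\|^2\big).
$$

Now telescope over $I$ and use the convexity of $\ell$:

$$
T^2(\ell(\bar x)-\ell(z))+\sum_t\langle p_t,v_t-u\rangle\le\frac{11}2\|u\|^2-\frac12\sum_j\varphi_jD_j-\frac72D_0. \tag{D.2}
$$

By the definition of $p_t$,

$$
\sum_t\langle p_t,v_t-u\rangle=6\sum_t\langle\hat H_tv_{t-1},v_t-u\rangle+\sum_jc_j\sum_{(I,I')}\langle\hat H_Iv_I,\,v_{I'}-2^ju\rangle. \tag{D.3}
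$$

We write each estimator as $H$ plus an error, and bound the three resulting parts.

**Step 2: the terms with $H$ and without $u$.** At level $j$, polarization gives

$$
\sum_{(I,I')}\langle Hv_I,v_{I'}\rangle=\tfrac12(E_{j+1}-E_j).
$$

Since $\|A\|=1$ and $v_0=0$, it also gives $6\sum_t\langle Hv_{t-1},v_t\rangle\ge3E_0-3D_0$.

Put $c_{-1}=c_0+\varphi_0\le5$. Then $c_{j-1}-c_j=\varphi_j$ and $c_{P-1}=1$. Summation by parts shows that these terms total at least

$$
\frac12E_P+\frac12\sum_j\varphi_jE_j+\Big(3-\frac{c_{-1}}2\Big)E_0-3D_0\ \ge\ \frac12E_P+\frac12\sum_j\varphi_jE_j+\frac12E_0-3D_0. \tag{D.4}
$$

**Step 3: the terms with $H$ and $u$.** Level $j$ has $T/2^{j+1}$ sibling pairs. By the Cauchy–Schwarz inequality, its contribution has absolute value at most

$$
5\|Au\|\sqrt{T2^{j-1}E_j}\le\frac{\varphi_j}4E_j+\frac{25\,T2^{j-1}}{\varphi_j}\|Au\|^2 .
$$

The first sum in (D.3) contributes at most $6\|Au\|\sqrt{TE_0}\le\frac14E_0+36T\|Au\|^2$. Since $T\ge2$, the total is at most

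$$
\frac14\sum_j\varphi_jE_j+\frac14E_0+50\,T^2\|Au\|^2. \tag{D.5}
$$

**Step 4: the sampling errors.** The error $e_I=(\hat H_I-H)v_I$ has mean zero given the past, which includes $v_I$. Therefore

$$
\mathbb E\langle e_I,v_{I'}-2^ju\rangle=\mathbb E\langle e_I,v_{I'}-v_I\rangle .
$$

At level $j$ we have $\sum_{(I,I')}\|v_{I'}-v_I\|_{B_j}^2\le2E_j+D_j$. By (D.1) and the Cauchy–Schwarz inequality, the expected contribution of this level has absolute value at most

$$
\frac{5\varphi_j}{30}\sqrt{\mathbb EE_j\cdot\mathbb E(2E_j+D_j)}\le\frac{\varphi_j}4\,\mathbb E(E_j+D_j).
$$

In the first sum of (D.3), we similarly replace $v_t-u$ by $v_t-v_{t-1}$. Here $B_0\preceq2I$ and $\varphi_0\le1+2^{-1/2}$, so the corresponding bound is

$$
\frac{6\varphi_0}{30}\sqrt{2\,\mathbb EE_0\cdot\mathbb ED_0}\le\frac14\,\mathbb E(E_0+D_0).
$$

Combining these two bounds with (D.4) and (D.5), we obtain

$$
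\mathbb E\sum_t\langle p_t,v_t-u\rangle\ge\mathbb E\Big[\frac12E_P-\frac14\sum_j\varphi_jD_j-\frac{13}4D_0\Big]-50\,T^2\|Au\|^2. \tag{D.6}
$$

**Step 5: contraction.** Insert (D.6) into (D.2). The terms in $D_j$ are absorbed. Since $f$ is quadratic, $F(x)-\ell(x)-\frac12\|A(x-x_0)\|^2$ does not depend on $x$. Dividing by $T^2$ gives

$$
\mathbb EF(\bar x)\le F(z)+50\|A(z-x_0)\|^2+\frac{11}{2T^2}\|z-x_0\|^2 .
$$

Let $\Delta=F(x_0)-F(x^\star)$. Optimality of $x^\star$ gives $\|A(x_0-x^\star)\|^2\le2\Delta$. The growth assumption and $T^{-2}\le\mu$ give $T^{-2}\|x_0-x^\star\|^2\le2\Delta$. With $z=x_0+\delta(x^\star-x_0)$, convexity yields

$$
\mathbb EF(\bar x)-F(x^\star)\le(1-\delta+111\delta^2)\Delta .
$$

The choice $\delta=1/222$ gives the stated factor.

Start the first epoch at $\operatorname{prox}_g(A^Tb)$, which is one proximal gradient step from the origin. Its objective gap is at most $\frac12\|x^\star\|^2$. By the growth assumption, $\lceil444\log(1/(\mu\varepsilon))\rceil$ epochs suffice.

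**Step 6: cost.** We have

$$
K\tau_j\ge\sum_l\|B_j^{-1/2}H_lB_j^{-1/2}\|\ge\|B_j^{-1}H\|\ge\tfrac12,
$$

and $\varphi_j\le2$. Rounding up therefore at most doubles the sample size, so

$$
m_j\le1800K\tau_j\Sigma^2/u_j^2=1800K\,2^ju_j\Sigma^2 .
$$

An epoch draws at most $\frac32T2^{-j}$ estimators of level $j$, and each sampled minibatch has $n/K$ rows. Including the full gradient, the total is at most $n+2700\,nT\Sigma^3$. There is one proximal step for each $t$. ∎

## Appendix E. The proofs of Corollary 5.2, Theorem 6.1 and Proposition 6.2

We again normalize $\sigma_1=1$, and write $\omega=2^{-j}$.

**Corollary 5.2.** We always have $\omega\tau_j\le\omega$. Suppose that also $\omega\tau_j\le2/Y$ for all $j$, where $Y\ge1$. Splitting the sum at $j=\log_2Y$ gives $\Sigma\le CY^{-1/3}\log(2Y)$. Hence $\Xi\ge cY/\log^3(2Y)$.

For (a), take every $\tau_{jl}$ equal to the largest exact score of level $j$. The sampling is then uniform. Put $\mathsf M=(AA^T)^{1/2}$. The inequality $\omega s^2/(s^2+\omega^2)\le s/2$ gives $\omega AB_j^{-1}A^T\preceq\frac12\mathsf M$, so we may take $Y=\Upsilon_{1/2}$. The comparison with $\Upsilon$ follows from

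$$
(\mathsf M_{S,S})^2\preceq(\mathsf M^2)_{S,S}\preceq\mathsf M_{S,S}.
$$

For (b), the bound $\sigma_i\le\rho/i$ gives

$$
\omega\tau_j=\frac1n\sum_i\frac{\omega\sigma_i^2}{\sigma_i^2+\omega^2}\le\frac1n\int_0^\infty\frac{\omega\rho^2\,ds}{\rho^2+\omega^2s^2}=\frac{\pi}{2\Gamma}.
$$

So we may take $Y=\Gamma$. ∎

**Theorem 6.1.** Let $k$ attain the maximum in (1.2). Then $k\le n$, so $\sigma_k\ge\rho/n=1/\Gamma\ge2\sqrt\mu$. Corollary 4.3 with $\mathcal V=\mathbb R^d$ gives the lower bound on $\mathcal T_{\rm stoc}$.

The upper bound follows from Theorem 5.1 and Corollary 5.2(b). Here we use $1\le1/(\Gamma\sqrt\mu)$ and $\log(1/(\mu\varepsilon))\le2\log(1/\varepsilon)$.

Corollary 4.3 with $k=1$ shows that a full gradient method needs at least $\log(1/\varepsilon)/(200\sqrt\mu)$ passes. Theorem 5.1 with $K=1$ matches this up to a constant. Thus $\mathcal T_{\rm full}\asymp n\log(1/\varepsilon)/\sqrt\mu$, and the bounds on the ratio follow. ∎

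**Proposition 6.2.** Maximizing $i\sigma_i$ gives $\Gamma\asymp(n/r)^{\min\{p,1\}}$. By the preceding proof, it suffices to show that $\Sigma\lesssim\Gamma^{-1/3}$ for the exact single-row scores.

If $\sigma_i\lesssim(\lambda/i)^a$ for some $a>1/2$, comparison with an integral gives $n\tau_j\lesssim\lambda\omega^{-1/a}$.

For $p>1$, take $a=p$ and $\lambda=r$. Then $\omega\tau_j\lesssim\Gamma^{-1}\omega^{1-1/p}$, whose cube roots form a convergent geometric series.

For $p<1$, choose $a\in(\max\{p,1/2\},1)$. Then $\sigma_i\lesssim\Gamma^{-1}(n/i)^a$, so

$$
\omega\tau_j\lesssim\Gamma^{-1}\min\{\Gamma\omega,\ (\Gamma\omega)^{1-1/a}\}.
$$

This decays geometrically on both sides of $\omega=1/\Gamma$. In both cases $\Sigma\lesssim\Gamma^{-1/3}$. ∎

## Appendix F. The proof of Proposition 6.3

Take $W_+=A^T$, and let $W_-$ consist of $n$ orthonormal vectors in $\ker A$. This is a test pair of size $n$ with $\alpha=1$ and $\beta=0$. Theorem 4.2 gives the lower bound.

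The rate of the Peaceman–Rachford method is known [10], and we include the short argument. Put

$$
\tilde f=f+\tfrac\mu2\|\cdot\|^2,\qquad\tilde g=g-\tfrac\mu2\|\cdot\|^2,\qquad\eta=\frac1{\sqrt{\mu(1+\mu)}} .
$$

Iterate $z\mapsto(2\operatorname{prox}_{\eta\tilde f}-I)(2\operatorname{prox}_{\eta\tilde g}-I)z$ from $z_0=\eta A^Tb$, and output $\operatorname{prox}_{\eta\tilde g}(z_J)$.

Since $\eta\mu<1$, the map $\operatorname{prox}_{\eta\tilde g}$ is a proximal step of $g$ applied to a rescaled input. Since $H$ is a projector, $\operatorname{prox}_{\eta\tilde f}$ costs one pass. So this is a full gradient linear method.

The reflection for $\tilde g$ is nonexpansive. The reflection for $\tilde f$ is affine, and its linear part is symmetric with eigenvalues $\pm q$. The point $z^\star=x^\star-\eta\nabla\tilde f(x^\star)$ is fixed by the iteration, and $\operatorname{prox}_{\eta\tilde g}(z^\star)=x^\star$. Finally,

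$$
\|z_0-z^\star\|=\|(I-\eta(H+\mu I))x^\star\|\le\sqrt\kappa\,\|x^\star\| .
$$

After $J$ passes, the squared error is therefore at most $\kappa q^{2J}\|x^\star\|^2$. ∎
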